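# Committee Disagreement in Decision-Focused Sequential Design: Optimal High-Confidence Risk for Every Finite Class and Budget under Symmetric Cost Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In decision-focused experimental design, a learner chooses $T$ contexts, observes a noisy cost vector at each, and selects one of $N$ predictors for a downstream linear program. Wan, Liu, Grigas and Shen bound the excess decision risk, under a margin condition, by summing the largest directional disagreement over contexts. We replace this sum by the disagreement $\Phi_n$ of the worst *committee* of $n=\lceil T/\log(4N/\delta)\rceil$ predictors. For costs in a Euclidean ball, $\Phi_n$ is a scaled average of spectral norms. With bounded costs and finitely many contexts of known weight, our design has excess risk $O(\Phi_n)$ with probability $1-\delta$. It needs no margin condition and has no additive remainder.

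Suppose also that the cost set is symmetric about the origin and $\delta\le\min\{1/N,1/20\}$. Then $\Phi_n$ is the minimax risk, up to universal constants, for every class, polytope, context distribution and budget. Under the same conditions we find the minimax risk of non-sequential designs, and show that the largest gain from sequential experimentation is a factor $\Theta(\sqrt{\log(2\min\{n,N\})})$. At constant $\delta$, our upper and lower bounds differ by $O(\sqrt{\log N})$.

## 1 Introduction

When labels are expensive, an experimenter wants to know what a given budget can guarantee. In the predict-then-optimize framework [2], a label is the cost vector of a linear program, and a predictor is judged by the decisions it induces. The answer should therefore depend on how the candidate predictors disagree about decisions.

Wan, Liu, Grigas and Shen [1] build on importance-weighted active learning [3] and on margin-based analyses of decision loss [4, 5]. They sample each context in proportion to the largest distance between two normalized predictions there. Under a directional margin condition, their main theorem gives excess risk $\tilde O(1/\sqrt T)$, with a constant proportional to the sum of these distances.

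Sharper allocations come from transductive experimental design [6, 7, 8], which optimizes against all pairs of predictors. Combined with robust mean estimation [9], it gives the worst-case bound $O(G\sqrt{\log(N/\delta)/T})$ in our setting, where $G$ is the optimal-design value defined in Section 2. That literature also has gap-dependent bounds, and replaces $\log N$ by a Gaussian width [7]. We do not claim to subsume those refinements. For general interactive problems, the decision-estimation coefficient [10] gives upper and lower bounds through a min-max program, with logarithmic gaps.

For a given class, both the disagreement sum and $G$ can overstate the attainable risk by an unbounded factor. We identify the correct quantity explicitly. Our contributions are the following.

- **Risk bound.** We give a sequential design with excess risk $O(\Phi_n)$ for bounded costs and no margin condition (Theorem 1). Up to a universal constant, this is never larger than the bound of [1] or the bound based on $G$, and it can be polynomially smaller than both. The same design attains fast rates under low noise without tuning.
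- **Optimality for each class.** For symmetric cost sets and $\delta\le\min\{1/N,1/20\}$, we prove a matching lower bound for every problem and every budget (Theorem 2). The worst case is taken only over the label distribution.
- **Value of sequential experimentation.** Under the same conditions, moving one maximum inside a sum in the formula gives the minimax risk of non-sequential designs. We determine the largest ratio of the two risks up to constants (Theorem 3).

Several ingredients are borrowed. Querying where a committee disagrees goes back to [11]. Optimistically biased exponential weights come from [12], and choosing the experiment to control the weight update comes from exploration by optimization [13]. The logarithmic transform of the estimates follows Catoni [14]. Erez et al. [15] also use a multiplicative-weights stage followed by a selection stage. Lemma 2 is an elementary relative of the estimates in [16], and Theorem 3 is modeled on the gap between factorization through $L_2$ and through weak $L_2$ [17].

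### 1.1 The Sequential Design Problem

We use the model of [1]. The contexts $x_1,\dots,x_m$ have known probabilities $\mu_1,\dots,\mu_m$. Labels lie in a known compact set $\mathcal C\subset\mathbb R^d$ of Euclidean radius $\rho$. The feasible region is a polytope $\mathcal S$ of diameter $\Delta$, and $w^*(\hat c)$ minimizes $\hat c^\top w$ over $\mathcal S$ with fixed tie-breaking. The class $\mathcal H$ has $N\ge2$ predictors and may be misspecified.

An experiment at $x_i$ returns a fresh label from an unknown distribution on $\mathcal C$ with mean $\theta_i$. Write $w_{h,i}=w^*(h(x_i))$. The SPO risk is $R_{\rm SPO}(h)=\mathbb E[c^\top w^*(h(x))-c^\top w^*(c)]$. If $h^*$ minimizes it over $\mathcal H$, the excess risk is
$$\mathcal E(h)=R_{\rm SPO}(h)-R_{\rm SPO}(h^*)=\sum_i\mu_i\,\theta_i^\top(w_{h,i}-w_{h^*,i}).$$
For a distribution $q$ on $\mathcal H$, let $\mathcal E(q)=\mathbb E_{h\sim q}\mathcal E(h)$.

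Fix $(\mathcal S,\mathcal C,\mathcal H,\mu)$. The *minimax risk* $\mathcal R_{\rm seq}(T,\delta)$ is the infimum of all $\epsilon$ such that some algorithm with $T$ experiments returns $\hat h\in\mathcal H$ with $\mathbb P(\mathcal E(\hat h)>\epsilon)\le\delta$ under every label distribution. We define $\mathcal R_{\rm stat}(T,\delta)$ in the same way for *static* designs, which choose all contexts, possibly at random, before seeing any label.

Let $\nu_{\mathcal S}(\hat c)$ be the distance from $\hat c$ to the cost vectors that have several minimizers [4]. The *directional margin condition* of [1] asks that $\nu_{\mathcal S}(h(x_i))/\|h(x_i)\|\ge\eta>0$ for all $h$ and $i$. Under it, Theorem 1 of [1] states that, with probability $1-\delta$ and for all $T$,
$$\mathcal E(h_T)\le4\gamma L\sqrt{\frac{\log(2TN/\delta)}T},\qquad L=\frac{\Delta\rho}{2\eta},\qquad\gamma=\sum_i\max_{h,h'}\left\|\frac{h(x_i)}{\|h(x_i)\|}-\frac{h'(x_i)}{\|h'(x_i)\|}\right\|.\tag{1}$$

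## 2 Algorithm and Performance Guarantees

The sum $\gamma$ picks a new pair of predictors at every context. We instead fix one committee for all contexts, with a size set by the budget, and test it against a single cost vector at each context. For $v_1,\dots,v_n\in\mathbb R^d$, let
$$\sigma(v_1,\dots,v_n)=\max_{c\in\mathcal C}\Big(\sum_{s=1}^n(c^\top v_s)^2\Big)^{1/2}.$$
In particular, $\sigma(v)=\max_{c\in\mathcal C}|c^\top v|$. For an anchor $h_0$ and members $h_1,\dots,h_n$ in $\mathcal H$, with repetitions allowed, define the *committee disagreement*
$$U(h_0;h_1,\dots,h_n)=\frac1n\sum_i\mu_i\,\sigma(w_{h_1,i}-w_{h_0,i},\dots,w_{h_n,i}-w_{h_0,i}).$$
Our two complexity measures are
$$\Phi_n=\max_{h_0,\dots,h_n}U(h_0;h_1,\dots,h_n),\qquad\Psi_n=\max_{h_0,\dots,h_n}\frac1n\sum_i\mu_i\Big(\sum_{s=1}^n\sigma(w_{h_s,i}-w_{h_0,i})^2\Big)^{1/2}.$$
When $\mathcal C$ is the unit ball, $\Phi_n$ uses the spectral norm of the matrix of decision differences, and $\Psi_n$ uses its Frobenius norm.

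To compare with earlier bounds, let $\pi$ range over distributions on the contexts and set
$$G=\inf_\pi\max_{h,h'}\Big(\sum_i\frac{\mu_i^2\,\sigma(w_{h,i}-w_{h',i})^2}{\pi_i}\Big)^{1/2},\qquad\Gamma=\sum_i\mu_i\max_{h,h'}\sigma(w_{h,i}-w_{h',i}).$$

**Proposition 1.** *For all $n$, we have $\Phi_n\le\Psi_n\le G/\sqrt n\le\Gamma/\sqrt n$. Under the directional margin condition, $\Gamma\le\gamma L\max_i\mu_i$.*

**Example 1.** Let $\mathcal S=[0,1]$, $\mathcal C=[-1,1]$, and let $k\ge2$ be an integer. One context has mass $k^{-3}$, and $k^4$ others share the remaining mass equally. A baseline predicts $+1$ everywhere, and for each context one predictor changes the sign only there. At $n=k^2$,
$$\Gamma/\sqrt n=k^{-1},\qquad G/\sqrt n\ge k^{-3}/2,\qquad\Phi_n\le4k^{-4}.$$
The bound $\Phi_1$, which holds without any data, is at least $k^{-3}$. So $\Phi_n$ is polynomially smaller than all three benchmarks.

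### 2.1 Algorithm: Sequential Design by Committee Disagreement

Discard every context with $\mu_i\max_{h,h'}\sigma(w_{h,i}-w_{h',i})=0$. Such contexts affect neither $\mathcal E$, $\Phi_n$ nor $\Psi_n$. If no context remains, every predictor is optimal.

The algorithm keeps a distribution $q$ on $\mathcal H$ with full support. Put
$$v_{h,i}=w_{h,i}-\mathbb E_{h'\sim q}w_{h',i},\qquad D_{h,i}=\sigma(v_{h,i}).$$
The *uncertainty score* $\psi_i$ is the smallest $\psi\ge0$ such that
$$\max_{c\in\mathcal C}\mathbb E_{h\sim q}\big[(c^\top v_{h,i})^2\,\mathbb I\{D_{h,i}\le\psi\}\big]\le\frac{\psi^2}n,\qquad\mathbb E_{h\sim q}\big[D_{h,i}\,\mathbb I\{D_{h,i}>\psi\}\big]\le\frac\psi n.\tag{2}$$
The minimum exists because both left sides are right-continuous step functions of $\psi$. It is positive because the second inequality fails at $\psi=0$.

The score serves as both a sampling weight and a cutoff. At context $i$, we estimate the loss only of predictors with $D_{h,i}\le\psi_i$. For the others we use the known bounds $\pm D_{h,i}$.

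**Procedure Experiment($q$)**

1. Compute the scores, $Z(q)=\sum_i\mu_i\psi_i$ and $\Lambda(q)=2(Z(q)+\Phi_1)$.
2. Draw $I=i$ with probability $\mu_i\psi_i/Z(q)$, and observe a label $c$ at $x_I$.
3. For each $h$, return $y^\pm(h)=y(h)\pm b(h)$, where
$$y(h)=\frac{Z(q)}{\Lambda(q)}\cdot\frac{c^\top v_{h,I}}{\psi_I}\,\mathbb I\{D_{h,I}\le\psi_I\},\qquad b(h)=\frac1{\Lambda(q)}\sum_i\mu_iD_{h,i}\,\mathbb I\{D_{h,i}>\psi_i\}.$$

**Algorithm 1** (input: budget $T$ and failure probability $\delta$)

1. Set $n=\lceil T/\log(4N/\delta)\rceil$ and $K=\lfloor T/2\rfloor$. If $n=1$, return any predictor.
2. Let $q_1$ be uniform. For $t=1,\dots,K$, run Experiment($q_t$) and set $q_{t+1}(h)\propto q_t(h)/(1+y_t^-(h))$.
3. Let $\bar q=\sum_{t\le K}\omega_tq_t$, where $\omega_t\propto1/\Lambda(q_t)$ and $\sum_t\omega_t=1$.
4. For $t=K+1,\dots,2K$, run Experiment($\bar q$).
5. Return $\hat h=h$ with probability proportional to $\bar q(h)\prod_{t=K+1}^{2K}(1-y_t^+(h))$.

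The algorithm never maximizes over committees of size $n$. When $\mathcal C$ is a ball centered at the origin, the first maximum in (2) is $\rho^2$ times a top eigenvalue, so a round takes $O(mN)$ eigenvalue computations. Unlike the score of [1], ours uses the decisions $w_{h,i}$, which requires solving $mN$ linear programs once.

In the three theorems below, $n=\lceil T/\log(4N/\delta)\rceil$. Constants are not optimized, and all proofs are in the appendices.

**Theorem 1 (Risk bound).** *For every $T\ge1$, $\delta\in(0,1]$ and label distribution on $\mathcal C$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\mathcal E(\hat h)\le\max_{h_1,\dots,h_n\in\mathcal H}\Big\{600\,U(h^*;h_1,\dots,h_n)-\frac1n\sum_{s=1}^n\mathcal E(h_s)\Big\}\le600\,\Phi_n.\tag{3}$$

**Corollary 1.**

1. *(All budgets at once.) Restart Algorithm 1 with doubling budgets, and let $h_T$ be the latest output after $T$ experiments. With probability at least $1-\delta$, for all $T\ge1$,*
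$$\mathcal E(h_T)\le600\,\Phi_{n_T},\qquad n_T=\left\lceil\frac T{4\log(4N(2+\log_2T)^2/\delta)}\right\rceil.$$
2. *(Low noise.) Suppose that $\sum_i\mu_i\,\sigma(w_{h,i}-w_{h^*,i})^2\le B\,\mathcal E(h)^\beta$ for all $h$, with $\beta\in(0,1]$. Then the middle term of (3) is at most $(600^2B/n)^{1/(2-\beta)}$. The algorithm needs neither $B$ nor $\beta$.*

By Proposition 1, the first part implies (1) up to a universal constant, with $\log\log T$ in place of $\log T$. The next theorem shows that, at high confidence, no class admits a further improvement in the worst case.

**Theorem 2 (Optimality for every class and budget).** *Suppose that $\mathcal C=-\mathcal C$ and $\delta\le1/20$. Let $r=\lceil\log(4N/\delta)/\log(1/\delta)\rceil$. For every $\mathcal S,\mathcal H,\mu$ and $T\ge1$,*
$$\frac{\Phi_n}{6\sqrt r}\le\mathcal R_{\rm seq}(T,\delta)\le600\,\Phi_n.$$
*If also $\delta\le1/N$, then $r\le3$, and hence $\Phi_n/11\le\mathcal R_{\rm seq}(T,\delta)\le600\,\Phi_n$.*

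The symmetry condition covers the ball of radius $\rho$, which is all that (1) uses about the labels. At constant $\delta$, each side of the general inequality is attained up to constants by some class (Remark 1 in Appendix C).

**Theorem 3 (Sequential versus static design).** *Suppose that $\mathcal C=-\mathcal C$ and $\delta\le\min\{1/N,1/20\}$. Let $g=\sqrt{\log(2\min\{n,N\})}$. There is a universal constant $C$ such that the following hold.*

1. *For every problem, $\Psi_n/11\le\mathcal R_{\rm stat}(T,\delta)\le20\,\Psi_n$.*
2. *For every problem, $\mathcal R_{\rm stat}(T,\delta)\le Cg\,\mathcal R_{\rm seq}(T,\delta)$. If $\mathcal C$ is a Euclidean ball, $g$ may be replaced by $\sqrt d$, and also by $1/\eta$ under the directional margin condition.*
3. *For all such $T,N,\delta$, some problem with $\mathcal C$ a unit ball has $\mathcal R_{\rm stat}(T,\delta)\ge C^{-1}g\,\mathcal R_{\rm seq}(T,\delta)>0$.*

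The gap arises because a static design must guard against every predictor's worst noise direction at once. A sequential design faces only one label distribution at each context.

**Conclusion.** For finite classes, symmetric cost sets and $\delta\le\min\{1/N,1/20\}$, committee disagreement determines the minimax decision risk at every budget, up to universal constants. For Euclidean balls, the spectral norm governs sequential designs and the Frobenius norm governs static ones. We leave open a constant-factor formula at constant $\delta$, and matching lower bounds for asymmetric cost sets.

## A Properties of Committee Disagreement

**Lemma 1.** *The following hold for $\Phi$, and likewise for $\Psi$.*

- *(a) $\Phi_{n+1}\le\Phi_n$.*
- *(b) $\Phi_{kn}\ge\Phi_n/\sqrt k$ for every integer $k\ge1$.*
- *(c) Fixing the anchor arbitrarily lowers the maximum by at most a factor of $2$.*

*Proof.* (a) For nonzero $z\in\mathbb R^{n+1}$, deleting coordinate $s$ leaves norm at least $\|z\|-z_s^2/\|z\|$. The average of this over $s$ is $\frac n{n+1}\|z\|$. Take an optimal committee of size $n+1$. At context $i$, use $z_s=c_i^\top(w_{h_s,i}-w_{h_0,i})$, where $c_i$ is the maximizing cost vector. For $\Psi$, use $z_s=\sigma(w_{h_s,i}-w_{h_0,i})$. Deleting a uniformly random member then proves the claim.

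(b) Repeat each member $k$ times.

(c) At each context, both expressions are seminorms of the tuple of differences. For a prescribed anchor $f$, write $w_{h_s,i}-w_{h_0,i}=(w_{h_s,i}-w_{f,i})-(w_{h_0,i}-w_{f,i})$ and apply the triangle inequality. ∎

*Proof of Proposition 1.* Moving the maximum over $c$ inside the sum gives $\Phi_n\le\Psi_n$. For any $\pi$ and any numbers $D_{s,i}$, Cauchy–Schwarz gives
$$\sum_i\mu_i\Big(\sum_sD_{s,i}^2\Big)^{1/2}\le\Big(\sum_s\sum_i\frac{\mu_i^2D_{s,i}^2}{\pi_i}\Big)^{1/2}.$$
Hence $\Psi_n\le G/\sqrt n$. Taking $\pi_i$ proportional to the $i$-th term of $\Gamma$ gives $G\le\Gamma$.

On the open ball of radius $\nu_{\mathcal S}(\hat c)$ around $\hat c$, the minimizer is unique. It is therefore locally constant there, and so constant. It follows that
$$\hat c^\top(w-w^*(\hat c))\ge\nu_{\mathcal S}(\hat c)\,\|w-w^*(\hat c)\|\qquad\text{for all }w\in\mathcal S.\tag{4}$$
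Let $a,a'$ be normalized predictions with decisions $w\ne w'$. Under the margin condition, adding two copies of (4) gives $(a-a')^\top(w'-w)\ge2\eta\|w'-w\|$, so $\|a-a'\|\ge2\eta$. Thus $\sigma(w-w')\le\rho\Delta\le L\|a-a'\|$. Summing over contexts gives $\Gamma\le\gamma L\max_i\mu_i$. ∎

*Details for Example 1.* With the baseline as anchor, $nU\le k^{-3}\sqrt n+nk^{-4}$. So $U\le2k^{-4}$, and Lemma 1(c) gives $\Phi_n\le4k^{-4}$. Any $\pi$ gives probability at most $k^{-4}$ to one of the $k^4$ small contexts, so $G\ge(1-k^{-3})k^{-2}\ge k^{-2}/2$.

## B Proof of Theorem 1

The first lemma bounds the scores by the disagreement of a random committee.

**Lemma 2.** *If $h_1,\dots,h_n$ are drawn independently from $q$, then $Z(q)\le4n\,\mathbb E\,U(h^*;h_1,\dots,h_n)$.*

*Proof.* Fix a context $i$ and drop it from the notation. Let $M=\mathbb E\,\sigma(v_{h_1},\dots,v_{h_n})>0$. We show that $\psi=2M$ satisfies (2).

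For the first inequality, fix $c\in\mathcal C$ and put $Y_s=(c^\top v_{h_s})^2\,\mathbb I\{D_{h_s}\le\psi\}/\psi^2\in[0,1]$. We have
$$\Big(\sum_sY_s\Big)^{1/2}\ge\min\Big\{1,\sum_sY_s\Big\}\ge1-\prod_s(1-Y_s).$$
The left side has expectation at most $M/\psi=1/2$. By independence, $1/2\ge1-\exp(-n\mathbb EY_1)$. Hence $n\mathbb EY_1\le\log2\le1$.

For the second inequality, note that $\max_sD_{h_s}\le\sigma(v_{h_1},\dots,v_{h_n})$. Markov's inequality gives $\mathbb P(\max_sD_{h_s}\le\psi)\ge1/2$. Restricting to the event that exactly one member exceeds $\psi$,
$$M\ge n\,\mathbb E\big[D_{h_1}\mathbb I\{D_{h_1}>\psi\}\big]\,\mathbb P\big(D_{h_s}\le\psi\text{ for all }s\ge2\big)\ge\frac n2\,\mathbb E\big[D_{h_1}\mathbb I\{D_{h_1}>\psi\}\big].$$
So (2) holds, and $\psi_i\le2M$.

Finally, let $X=(w_{h_s}-w_{h^*})_{s\le n}$. Then $(v_{h_s})_{s\le n}=X-\mathbb EX$. The triangle and Jensen inequalities give $M\le2\,\mathbb E\,\sigma(X)$. Multiplying by $\mu_i$ and summing proves the lemma. ∎

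The second lemma describes one experiment. It controls only the $q$-average of the variance and bias, which is why a single cost vector suffices in (2).

**Lemma 3.** *In Experiment($q$), let $a(h)=(\mathcal E(h)-\mathcal E(q))/\Lambda(q)$. Then:*

- *(i) $|y^\pm(h)|\le1/2$ for all $h$.*
- *(ii) $\mathbb E\,y^-(h)\le a(h)\le\mathbb E\,y^+(h)$ for all $h$.*
- *(iii) Both $\mathbb E\sum_h\frac{q(h)}{1+y^-(h)}$ and $\mathbb E\sum_h\frac{q(h)}{1-y^+(h)}$ are at most $1+3/n$.*

*Proof.* Write $Z=Z(q)$ and $\Lambda=\Lambda(q)$. By convexity, $\sum_i\mu_iD_{h,i}\le\Phi_1$. Hence $|y(h)|+b(h)\le(Z+\Phi_1)/\Lambda=1/2$, which is (i).

Next,
$$\mathbb E\,y(h)=\frac1\Lambda\sum_i\mu_i\theta_i^\top v_{h,i}\,\mathbb I\{D_{h,i}\le\psi_i\},\qquad a(h)=\frac1\Lambda\sum_i\mu_i\theta_i^\top v_{h,i}.$$
Since $|\theta_i^\top v_{h,i}|\le D_{h,i}$, we get $|\mathbb E\,y(h)-a(h)|\le b(h)$. This gives (ii).

For (iii), let $\langle\cdot\rangle$ average over both the experiment and an independent $h\sim q$. By (2) and $Z/\Lambda\le1/2$,
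$$\langle y^2\rangle\le\frac1{4n},\qquad\langle b\rangle\le\frac1{2n}.$$
Since $\langle a\rangle=0$, we have $|\langle y^\pm\rangle|\le2\langle b\rangle\le1/n$. Since $b\le1/2$, we have $\langle(y^\pm)^2\rangle\le2\langle y^2\rangle+\langle b\rangle\le1/n$. Now apply $(1+z)^{-1}\le1-z+2z^2$, valid for $z\ge-1/2$, with $z=y^-$ and with $z=-y^+$. ∎

*Proof of Theorem 1.* Let $\varepsilon$ be the middle term of (3). Clearly $\varepsilon\le600\,\Phi_n$. For every $h$ we have $\mathcal E(h)\le U(h^*;h)$. Testing the maximum with the committee $(h,h^*,\dots,h^*)$ therefore gives
$$\varepsilon\ge599\,U(h^*;h)/n.\tag{5}$$
This settles the case $n=1$.

Assume $n\ge2$ and put $\ell=\log(4N/\delta)>2$. Then $T>\ell$, so $n\le2T/\ell$ and $K\ge T/3$. Consequently
$$2\ell+3K/n\le15K/n.\tag{6}$$

*Step 1: the size of $\Lambda$.* Averaging the definition of $\varepsilon$ over independent members drawn from $q$ gives $600\,\mathbb EU\le\varepsilon+\mathcal E(q)$. Lemma 1(c) and (5) give $\Phi_1\le2n\varepsilon/599$. By Lemma 2, every $q$ with full support satisfies
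$$\frac{15\Lambda(q)}n\le120\,\mathbb EU+\frac{30\,\Phi_1}n\le\frac{\mathcal E(q)}5+\frac\varepsilon3.\tag{7}$$

*Step 2: the first stage.* Let $W_t(h)=\prod_{j\le t}(1+y_j^-(h))^{-1}$, so that $q_{t+1}\propto W_t$. Applying Lemma 3(iii) conditionally in each round gives
$$\mathbb E\,W_K(h^*)\le\mathbb E\sum_hW_K(h)\le Ne^{3K/n}.$$
By Lemma 3(ii), the conditional mean of $1+y_t^-(h^*)$ is at most $1-\mathcal E(q_t)/\Lambda(q_t)\le\exp(-\mathcal E(q_t)/\Lambda(q_t))$. Therefore
$$\mathbb E\Big[W_K(h^*)^{-1}\exp\Big(\sum_{t\le K}\frac{\mathcal E(q_t)}{\Lambda(q_t)}\Big)\Big]\le1.$$
Apply Markov's inequality to both displays. With probability at least $1-\delta/2$,
$$\sum_{t\le K}\frac{\mathcal E(q_t)}{\Lambda(q_t)}\le\log N+2\log\frac4\delta+\frac{3K}n\le\frac{15K}n,$$
where the last step is (6). Divide by $\sum_t1/\Lambda(q_t)$, and note that $K/\sum_t(1/\Lambda(q_t))=\sum_t\omega_t\Lambda(q_t)$. By (7),
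$$\mathcal E(\bar q)\le\sum_t\omega_t\frac{15\Lambda(q_t)}n\le\frac{\mathcal E(\bar q)}5+\frac\varepsilon3.$$
Hence $\mathcal E(\bar q)\le5\varepsilon/12$.

*Step 3: the second stage.* Condition on the first stage, so that the remaining experiments are i.i.d. Let $a$ be as in Lemma 3 with $q=\bar q$, and set
$$V(h)=\prod_{t=K+1}^{2K}(1-y_t^+(h)),\qquad\bar V=\sum_h\bar q(h)V(h).$$
Lemma 3(ii) gives $\mathbb EV(h)\le e^{-Ka(h)}$. By the rule for drawing $\hat h$,
$$\mathbb E\big[\bar Ve^{Ka(\hat h)}\big]=\sum_h\bar q(h)\,e^{Ka(h)}\,\mathbb EV(h)\le1.$$
Two applications of Jensen's inequality give
$$\frac1{\bar V}\le\exp\Big(-\sum_h\bar q(h)\log V(h)\Big)\le\prod_{t=K+1}^{2K}\sum_h\frac{\bar q(h)}{1-y_t^+(h)}.$$
So $\mathbb E[1/\bar V]\le e^{3K/n}$ by Lemma 3(iii). Apply Markov's inequality to $\bar Ve^{Ka(\hat h)}$ and to $1/\bar V$. With probability at least $1-\delta/2$,
$$Ka(\hat h)\le2\log(4/\delta)+3K/n\le15K/n.$$

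On the intersection of the events in Steps 2 and 3, (7) yields
$$\mathcal E(\hat h)\le\mathcal E(\bar q)+\frac{15\Lambda(\bar q)}n\le\frac65\cdot\frac{5\varepsilon}{12}+\frac\varepsilon3\le\varepsilon.\qquad∎$$

*Proof of Corollary 1.* For part 1, give run $j=0,1,\dots$ the budget $2^j$ and the failure probability $\delta/((j+1)(j+2))$. These probabilities sum to $\delta$. After $T$ experiments, the last completed run has $T/4<2^j\le T$, so its committee size is at least $n_T$. Apply Theorem 1 and Lemma 1(a).

For part 2, let $u=\frac1n\sum_s\mathcal E(h_s)$. Moving the maximum over $c$ inside the sum and using Jensen's inequality twice gives $U(h^*;h_1,\dots,h_n)\le\sqrt{Bu^\beta/n}$. Put $u_0=(600^2B/n)^{1/(2-\beta)}$. Then $600\sqrt{Bu^\beta/n}-u$ is nonpositive for $u\ge u_0$, and at most $u_0$ for $u\le u_0$. ∎

## C Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, put $p=rn$ and $\kappa=T/p$, so that $\kappa\le\log(1/\delta)$. By Lemma 1(b), it suffices to show that every algorithm has $\mathbb P(\mathcal E(\hat h)\ge\Phi_p/6)>\delta$ under some label distribution.

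*The null distribution.* Let $h_0,\dots,h_p$ attain $\Phi_p$, and let $c_i$ be the maximizing cost vector at context $i$. Set
$$z_{s,i}=c_i^\top(w_{h_s,i}-w_{h_0,i}),\qquad a_{s,i}=\frac{z_{s,i}}{(\sum_{s'}z_{s',i}^2)^{1/2}},\qquad A_s=\sum_i\mu_ia_{s,i}z_{s,i}\ge0,$$
with $0/0=0$. Then $\sum_sa_{s,i}^2\le1$ and $\sum_sA_s=p\Phi_p$. Under the null law $P_0$, the label at $x_i$ is $\pm c_i$ with a fair sign. Let $T_i$ be the expected number of experiments at $x_i$ under $P_0$.

*Choosing an alternative.* Let $Q_s=\sum_iT_ia_{s,i}^2$, so that $\sum_sQ_s\le T=p\kappa$. Put $u_s=\frac12(1+Q_s/\kappa)^{-1/2}$. By concavity, $\sum_s1/u_s\le2\sqrt2\,p$. Since $\sum_sA_s=p\Phi_p$, some $s$ satisfies
$$u_sA_s\ge\Phi_p/(2\sqrt2)\ge\Phi_p/3.$$
Fix this $s$. Under $P_\pm$, the label at $x_i$ is $\xi c_i$, where $\xi\in\{-1,1\}$ has mean $\pm u_sa_{s,i}$. These labels lie in $\mathcal C$ by symmetry.

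The divergence of a fair sign from a sign of mean $u$ is $-\frac12\log(1-u^2)$, which is at most $u^2$ for $|u|\le1/2$. By the chain rule, the laws of the whole interaction satisfy
$$\mathrm{KL}(P_0\,\|\,P_\pm)\le u_s^2Q_s\le\kappa/4.$$

*No output is good for both signs.* Let $F(h)=u_s\sum_i\mu_ia_{s,i}c_i^\top w_{h,i}$. Up to an additive constant, the risk under $P_\pm$ is $\pm F$. The two excess risks of any output therefore satisfy
$$\mathcal E_+(\hat h)+\mathcal E_-(\hat h)\ge[F(\hat h)-F(h_0)]+[F(h_s)-F(\hat h)]=u_sA_s\ge\Phi_p/3.$$
For one of the two signs, the event $\mathcal A=\{\mathcal E_\pm(\hat h)\ge\Phi_p/6\}$ has $P_0(\mathcal A)\ge1/2$. Data processing gives $\kappa/4\ge\frac12\log(1/P_\pm(\mathcal A))-\log2$. Since $\delta\le1/20$,
$$P_\pm(\mathcal A)\ge\tfrac14e^{-\kappa/2}\ge\tfrac14\sqrt\delta>\delta.\qquad∎$$

**Remark 1 (Both sides occur at constant confidence).** Let $\delta=1/20$, $N\ge4$ and $T\ge\log(4N/\delta)$. Take $\mathcal S=[0,1]$ and $\mathcal C=[-1,1]$.

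Suppose first that the $N$ predictors induce only two decision rules. Then $\Phi_n=\Phi_1/\sqrt n$. Theorem 1, applied to two representatives, gives $\mathcal R_{\rm seq}=O(\Phi_1/\sqrt T)=O(\Phi_n/\sqrt r)$.

Now take contexts uniform on $\{-1,1\}^N$, and let $h_j(x)$ be the $j$-th coordinate of $x$. Under the $j$-th distribution, labels are signs with mean $\alpha h_j(x)$, where $\alpha^2=(\log N)/(4T)$. Every other predictor then has excess risk $\alpha/2$. The interaction has divergence at most $\alpha^2T$ from the one with fair signs. By Fano's inequality, any algorithm errs with probability at least $1/4$ for some $j$. Thus $\mathcal R_{\rm seq}\ge\frac14\sqrt{(\log N)/T}$, which is $\Omega(\Phi_n)$ because $\Phi_n\le n^{-1/2}$.

## D Proof of Theorem 3

In this appendix, $D_{h,i}=\sigma(w_{h,i}-w_{h_0,i})$ for the anchor $h_0$ in use. We may assume $\Phi_1>0$, since otherwise all risks vanish.

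**Part 1, lower bound.** For a static design, the expected counts $T_i$ do not depend on the label distribution. The null can therefore be chosen after $s$.

Repeat Appendix C with a committee attaining $\Psi_p$ and with $z_{s,i}=D_{h_s,i}$. Then $\sum_sA_s=p\Psi_p$, and $s$ is chosen as before. Only now pick $c_i\in\mathcal C$ with $c_i^\top(w_{h_s,i}-w_{h_0,i})=z_{s,i}$, which symmetry allows. Define $P_0$ and $P_\pm$ from these vectors. The rest of the argument is unchanged, and gives $\mathcal R_{\rm stat}\ge\Psi_p/6\ge\Psi_n/11$.

**Part 1, upper bound.** If $n=1$, every predictor has excess risk at most $\Psi_1$. Otherwise $n\ell/T\le2$, where $\ell=\log(4N/\delta)$. Let $h_0,\dots,h_n$ attain $\Psi_n$, and put
$$\psi_i=\Big(\sum_sD_{h_s,i}^2\Big)^{1/2},\qquad Z=\sum_i\mu_i\psi_i=n\Psi_n.$$
Adding any $h$ to this committee and using Lemma 1(a) gives
$$\sum_i\mu_i\Big(\sqrt{\psi_i^2+D_{h,i}^2}-\psi_i\Big)\le(n+1)\Psi_{n+1}-n\Psi_n\le\Psi_n.\tag{8}$$
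The term in parentheses is at least $D_{h,i}/3$ when $D_{h,i}>\psi_i$. It is at least $D_{h,i}^2/(3\psi_i)$ when $0<D_{h,i}\le\psi_i$.

Draw $T$ independent contexts with probabilities $\mu_i\psi_i/Z$. For each observation $(I,c)$, form
$$X(h)=\frac Z{\psi_I}\,c^\top(w_{h,I}-w_{h_0,I})\,\mathbb I\{D_{h,I}\le\psi_I\}.$$
Then $|X(h)|\le n\Psi_n$. By (8), $\mathbb EX(h)^2\le3n\Psi_n^2$, and $\mathbb EX(h)$ is within $3\Psi_n$ of $\mathcal E(h)-\mathcal E(h_0)$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every sample mean is within
$$\sqrt{6n\Psi_n^2\ell/T}+\frac{4n\Psi_n\ell}{3T}\le7\Psi_n$$
of its expectation. The predictor with the smallest sample mean then has excess risk at most $20\Psi_n$.

**Part 2.** By Theorem 2 and Part 1, it suffices to bound $\Psi_n/\Phi_n$. Let $h_0,\dots,h_n$ now attain $\Phi_n$, and put
$$\psi_i=\sigma(w_{h_1,i}-w_{h_0,i},\dots,w_{h_n,i}-w_{h_0,i}),\qquad\text{so that}\quad\sum_i\mu_i\psi_i=n\Phi_n.$$
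Adding $k$ copies of any $h$ raises $\psi_i$ to at least $\max\{\psi_i,\sqrt k\,D_{h,i}\}$. Lemma 1(a) gives
$$\sum_i\mu_i\big(\sqrt k\,D_{h,i}-\psi_i\big)_+\le(n+k)\Phi_{n+k}-n\Phi_n\le k\Phi_n.$$
Taking $k=4^{j+1}$ yields
$$\sum_i\mu_iD_{h,i}\,\mathbb I\{D_{h,i}>2^{-j}\psi_i\}\le2^{j+2}\Phi_n\qquad(j=0,1,\dots).\tag{9}$$

Consider the sum of $\mu_iD_{h,i}^2/\psi_i$ over contexts with $0<D_{h,i}\le\psi_i$, and let $J=\lceil\log_4n\rceil$. For each $1\le j\le J$, the contexts with $2^{-j}<D_{h,i}/\psi_i\le2^{1-j}$ contribute at most $8\Phi_n$, by (9). The remaining contexts contribute at most $4^{-J}n\Phi_n\le\Phi_n$. So the sum is at most $(8J+1)\Phi_n$.

Take any $f_1,\dots,f_n\in\mathcal H$ and split the terms according to whether $D_{f_s,i}>\psi_i$. Use (9) with $j=0$ for the large terms, and Cauchy–Schwarz for the others:
$$\sum_i\mu_i\Big(\sum_sD_{f_s,i}^2\Big)^{1/2}\le4n\Phi_n+\sqrt{n\Phi_n\cdot n(8J+1)\Phi_n}.$$
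By Lemma 1(c), for every $n$,
$$\Psi_n\le2\big(4+\sqrt{8J+1}\big)\Phi_n=O\big(\sqrt{\log(2n)}\big)\,\Phi_n.\tag{10}$$

Suppose $n>N$. In a committee attaining $\Psi_n$, replace each multiplicity $k_h$ by $\lceil k_hN/n\rceil$, and pad with copies of the anchor to size $2N$. This shows that $n\Psi_n\le\sqrt{n/N}\cdot2N\Psi_{2N}$, and hence $\Psi_n\le2\sqrt{N/n}\,\Psi_N$. Lemma 1(a,b) gives $\Phi_n\ge\Phi_{\lceil n/N\rceil N}\ge\sqrt{N/(2n)}\,\Phi_N$. Applying (10) at size $N$ yields $\Psi_n=O(\sqrt{\log(2N)})\,\Phi_n$.

Finally, let $\mathcal C$ be the ball of radius $\rho$. The Frobenius norm of a matrix with $d$ rows is at most $\sqrt d$ times its spectral norm, so $\Psi_n\le\sqrt d\,\Phi_n$. Under the margin condition, take a committee attaining $\Psi_n$ and test it with $c=\rho\,h_0(x_i)/\|h_0(x_i)\|$. By (4), $c^\top(w_{h_s,i}-w_{h_0,i})\ge\eta D_{h_s,i}$ for every $s$. Hence $\Phi_n\ge\eta\Psi_n$.

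**Part 3.** Let $J\ge0$ be the largest integer with $2^J\le\min\{n,N-1\}$. The contexts are the nodes of a complete binary tree of depth $J$. A node at depth $k$ has mass $\lambda2^{-k/2}$, where $\lambda$ normalizes the total.

Let $d=2^J$, index the coordinates by leaves, and take $\mathcal S=[0,1]^d$ with $\mathcal C$ the unit ball. The anchor predicts $\mathbf 1/\sqrt d$ everywhere, which gives decision $0$. The predictor for leaf $f$ predicts $(\mathbf 1-2e_f)/\sqrt d$ on the path from the root to $f$, which gives decision $e_f$. It agrees with the anchor elsewhere. Add positive rescalings of the anchor until there are $N$ predictors.

Use each leaf $\lfloor n2^{-J}\rfloor\ge n2^{-J-1}$ times, and fill the committee with the anchor. A node at depth $k$ then has Frobenius norm at least $\sqrt{n2^{-k-1}}$. Summing over the $2^k$ nodes at each depth gives
$$n\Psi_n\ge\lambda(J+1)\sqrt{n/2}.$$

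Now take any committee with this anchor, in which leaf $f$ appears $k_f$ times. The spectral norm at a node is the largest $\sqrt{k_f}$ among the leaves below it. Assign each node to one leaf attaining that maximum.

The nodes assigned to $f$ lie on one path, so they have distinct depths. If the smallest such depth is $j_f$, their total mass is at most $4\lambda2^{-j_f/2}$. The topmost nodes of different leaves are distinct, so $\sum_f2^{-j_f}\le J+1$, where the sum is over leaves that receive a node. By Cauchy–Schwarz,
$$nU\le4\lambda\sum_f2^{-j_f/2}\sqrt{k_f}\le4\lambda\sqrt{n(J+1)}.$$

Lemma 1(c) gives $n\Phi_n\le8\lambda\sqrt{n(J+1)}$. Hence $\Psi_n/\Phi_n\ge\sqrt{J+1}/12=\Omega(g)$. Theorem 2 and Part 1 turn this into the claimed ratio of risks. ∎
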